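# When Is Joint Transfer of Energy and Information Free in a Two-hop Relay Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a binary two-hop channel with a noiseless first hop. The relay has a battery of size $U$, gains one energy unit per received "1", and spends $m$ units per transmitted "1". We ask how much capacity is lost by sending energy and information to the relay in one signal rather than on separate links. For a noiseless second hop and $m\to\infty$, there is a sharp threshold at $U_*=(\pi m^2/\ln m)^{2/3}$. For each $\epsilon>0$ and all large $m$, the loss is exactly zero when $m\le U\le(1-\epsilon)U_*$, and the capacity is then the logarithm of the largest root of an explicit polynomial. Uniformly in $U\ge m$, the loss is $[(1-(U_*/U)^{3/2})_+^2+o(1)](\ln m)/m^2$. For a fixed noisy second hop with positive capacity and positive transition probabilities, and for large $m$, the loss is positive for every $U\ge 2m-1$. We determine its leading term as well.

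## I. Introduction

A node that harvests radio frequency energy can use one received signal both as a message and as a power supply. The two uses compete. A constant signal at full amplitude delivers the most energy, but it carries no information.

This trade-off was formulated for point-to-point channels by Varshney [3] and by Grover and Sahai [4]. Fouladgar and Simeone [5] found the capacity of a two-hop channel whose relay obeys an average constraint on harvested energy. Finite storage was considered for two-way communication by Popovski et al. [6], and for constrained codes by Fouladgar et al. [7]. A finite battery with an external supply has been studied for random arrivals [8], [9] and for deterministic arrivals [10].

The closest work is that of Abdollahi Bafghi, Mirmohseni and Aref [1], who introduced the two-hop relay channel with finite battery (THRC-FB). Its relay stores at most $U$ energy units and must receive $m$ ones in order to send a single one. They obtained achievable rates by state-dependent superposition coding. In [2] they added schemes for a noisy first hop and for random energy loss.

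In this paper, we ask whether the trade-off is present in this channel at all. We compare its capacity $C$ with the capacity $C_s$ of a *separate* system, in which the first hop delivers full power and the message reaches the relay by another link. Under an average energy constraint and without noise, the formula of [5] gives $h(1/(m+1))$ against $h(1/m)$, where $h$ is the binary entropy. In that model, joint transfer has a cost for every $m\ge2$.

A finite battery behaves differently. Even an optimal code for the separate system lets the battery overflow, and each unit that would overflow can be withheld by the transmitter to convey information. For a noiseless second hop and large $m$, we show that these units can carry the whole message until the battery size reaches

$$(1+o(1))\,U_*,\qquad U_*=\left(\frac{\pi m^2}{\ln m}\right)^{2/3}.$$

This gives the exact capacity below the threshold. We also find the leading term of $C_s-C$ above it, and we show that the rate of [1] falls below capacity before the threshold is reached. The main step is to withhold each unit long *before* the slot in which it would overflow.

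Next, we consider a fixed noisy second hop with positive capacity and positive transition probabilities. For large $m$, joint transfer then has a cost as soon as $U\ge2m-1$.

## II. System Model

**Notation:** Logarithms are natural and rates are in nats. We write $[a:b]=\{a,\dots,b\}$, $s_+=\max\{s,0\}$, $L=\ln m$ and $k=U/m$. Euler's constant is $\gamma$. The inverse of $h$ on $[0,1/2]$ is $h^{-1}$, so $h^{-1}(s)\sim s/\ln(1/s)$ as $s\to0$.

Let $m\ge2$ and $U\ge m$ be integers. In slot $i$, the transmitter sends $X_i\in\{0,1\}$, which the relay receives without error. The relay sends $Y_i\in\{0,1\}$ and the receiver observes $Z_i$. As in [1, (1)–(2)] and [2, (4)], the battery level obeys

$$mY_i\le U_i,\qquad U_{i+1}=\min\{U_i+X_i-mY_i,\;U\}.\tag{1}$$

In the *Noiseless THRC-FB*, $Z_i=Y_i$. In the *Noisy THRC-FB*, the second hop is a binary memoryless channel with output laws $W_0$ and $W_1$.

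A code consists of an encoder, relay functions $y_i(x^{i-1})$ that respect (1), and a decoder. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability. We take $U_1=U$. In block schemes the battery is refilled between blocks, which takes $U$ slots and does not affect the limiting rate.

In the *separate system*, $X_i=1$ for all $i$ and the relay knows the message in advance. Its capacity is $C_s$. The *price of joint transfer* is

$$\Delta=C_s-C.$$

For a relay word $y$, let $B_i$ be the battery level in the separate system. Put $S_0=0$ and $S_i=\sum_{t\le i}(1-my_t)$. Unrolling (1) gives

$$B_{i+1}=U+S_i-\max_{0\le s\le i}S_s .\tag{2}$$

We call $y$ *admissible* if the separate system can send it. Equivalently, $S_s-S_i\le U-1$ for all $s\le i$. Since $U_i\le B_i$, every relay word of the THRC-FB is admissible, and so $\Delta\ge0$.

Slot $i$ is an *overflow* if $B_i=U$ and $y_i=0$, that is, if $S_i$ is a new maximum. The number of overflows is $N(y)=\max_i S_i$.

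## III. Noiseless THRC-FB

We first prove three lemmas and use them to bound $C$ for all $m$ and $U$. We then evaluate the bounds for large $m$. The first lemma uses backward decoding as in [1], and it also holds with a noisy second hop.

**Lemma 1.** *For the Noiseless and the Noisy THRC-FB, $\Delta\le C_s\,h^{-1}(C_s)$.*

*Proof.* Let $\zeta=h^{-1}(C_s)$, $R<(1-\zeta)C_s$ and $n'=\lceil(1-\zeta)n\rceil$. There are $e^{n(C_s+o(1))}$ words of length $n$ and weight $n'$ that end in 1. Assign distinct ones to the $\lceil e^{nR}\rceil$ messages. Also take a code of length $n'$ for the separate system, with the same messages and vanishing error probability.

In each block, the transmitter sends the word of a new message and the relay forwards the previous message. The transmitter's word splits into $n'$ phrases of the form $0\cdots01$. The relay sends its $j$-th code symbol $y_j$ in the first slot of the $j$-th phrase, and sends 0 elsewhere. This rule is strictly causal. Over a phrase the battery moves from $u$ to $\min\{u+1-my_j,U\}$, as in the separate system, so (1) holds.

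The transmitter's last message is fixed. Knowing the transmitter's word in a block, the receiver extracts the $n'$ relevant outputs and decodes the previous message. It then repeats this backward. Letting $n$ and then the number of blocks grow shows that $R$ is achievable. ∎

The state diagram of the separate system has states $[1:U]$. Symbol 0 leads from $u$ to $\min\{u+1,U\}$, and symbol 1 leads from $u\ge m$ to $u-m+1$. The diagram is strongly connected even without its loop at $U$. For $\beta>0$, let $A_\beta$ be its adjacency matrix, with weight $\beta$ on that loop. Define

$$P_n(t)=\sum_{0\le j\le n/m}(-1)^j\binom{n-(m-1)j}{j}t^{\,n-mj},\qquad \sum_{n\ge0}P_n(t)w^n=\frac1{1-tw+w^m}.\tag{3}$$

Thus $P_n=tP_{n-1}-P_{n-m}$ for $n\ge1$, with $P_n=0$ for $n<0$. The first $U-1$ rows of $A_\beta r=tr$ force $r(u)=r(1)P_{u-1}(t)$. The last row then reads

$$(t-\beta)P_{U-1}(t)-P_{U-m}(t)=0,\quad\text{that is,}\quad P_U(t)=\beta P_{U-1}(t).\tag{4}$$

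Hence the Perron root $\lambda=\lambda(\beta)$ is the largest real root of (4), and $P_0(\lambda),\dots,P_U(\lambda)$ are positive. Summing over admissible words of length $n$ gives

$$\ln\lambda(\beta)=\lim_{n\to\infty}\frac1n\ln\sum_y\beta^{N(y)}.\tag{5}$$

So $\ln\lambda$ is convex in $\ln\beta$, and $C_s=\ln\lambda(1)$ by Shannon's counting argument [11].

Let $b=(m-1)^{1/m}$ and $\Lambda=b+b^{1-m}=e^{h(1/m)}$. If $\beta\le b$, then $A_\beta$ maps the vector $(b^u)$ to at most $\Lambda(b^u)$, with strict inequality in row 1. Therefore

$$\ln\lambda(\beta)<\ln\Lambda\le (L+1)/m\qquad(\beta\le b).\tag{6}$$

The relay will use the Shannon–Parry source of $A_\beta$ [11], [12]. Let $l$ and $r$ be left and right Perron vectors with $\sum_u l(u)r(u)=1$. The source has stationary state law $l(u)r(u)$. Given its initial state $u$, a path of length $n$ to $u'$ with $N$ overflows has probability

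$$\beta^{N}\lambda^{-n}\,r(u')/r(u).\tag{7}$$

Its overflow probability is

$$\omega=\omega(\beta)=\frac{\beta\, l(U)r(U)}{\lambda}=\frac{d\ln\lambda}{d\ln\beta},$$

and by (7) its entropy rate is $\ln\lambda-\omega\ln\beta$.

Call a word $v$ a *crossing* if its own partial sums satisfy $0<S_i<U$ for $0<i<|v|$, and $S_{|v|}=U$. Let $\tau$ be the length of a random crossing drawn with probability proportional to $\lambda^{-|v|}$, and let $T=E\tau$.

**Lemma 2.** *This law is well defined, and*

$$T=1+\frac{\lambda P_{U-1}'(\lambda)}{P_{U-1}(\lambda)},\qquad \frac1\omega\le1+\Big(\frac\lambda\beta-1\Big)T,\qquad E\ln\tau\ge\ln T-\gamma .$$

*Proof.* For $1\le n<U$, let $A_{[n]}$ be the restriction of $A_\beta$ to $[1:n]$. Its spectral radius is less than $\lambda$. The matrix $tI-A_{[n]}$ maps $(P_0,\dots,P_{n-1})$ to $(0,\dots,0,P_n)$. Hence, for $t$ near $\lambda$,

$$\frac1{P_n(t)}=\sum_{j\ge0}A_{[n]}^j(1,n)\,t^{-j-1}.$$

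In particular, $P_n'(\lambda)\ge0$ for $0\le n<U$.

A crossing is a path from 1 to $U-1$ in $A_{[U-1]}$, with one step added at each end. Thus $\sum_v t^{-|v|}=1/(tP_{U-1}(t))$, and differentiation gives the formula for $T$.

By (4), $\beta=\lambda-P_{U-m}(\lambda)/P_{U-1}(\lambda)$. Differentiating and using $P'_{U-m}(\lambda)\ge0$, we get

$$\frac{d\beta}{d\lambda}\le1+(\lambda-\beta)\frac{T-1}{\lambda}.$$

Multiplying by $\lambda/\beta$ gives the second claim.

For the third claim we use the classical comparison for lifetimes that are "new better than used in expectation" [13]. The weights $\lambda^{-|v|}$ are multiplicative, so the partial sums of the random crossing form a time-homogeneous Markov chain from 0 to $U$. Its upward steps have size one, so it visits every level. The expected remaining time from any level is therefore at most $T$.

It follows that $F(s)=E(\tau-s)_+$ satisfies $F(s)\le T\Pr(\tau>s)=-TF'(s)$ for almost every $s\ge0$. Hence $F(s)\le Te^{-s/T}$. Equivalently, $E\min\{\tau,s\}\ge E\min\{\xi,s\}$, where $\xi$ is exponential with mean $T$. Since

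$$\ln x=\int_0^\infty\big(\min\{x,s\}-\min\{1,s\}\big)\,s^{-2}\,ds,$$

we obtain $E\ln\tau\ge E\ln\xi=\ln T-\gamma$. ∎

Let $\mathcal X(y)$ be the set of transmitter words under which the relay can send $y$ without violating (1). Put

$$\eta=\beta^{m-1}(\lambda-\beta),\qquad \Psi(\beta)=\omega\,\max\Big\{\ln2,\ (1-\eta)\ln\Big(1+\frac{e^{-\gamma}T}{m}\Big)\Big\}.\tag{8}$$

**Lemma 3.** *For the source (7) started in state $U$, almost surely $\liminf_n\frac1n\ln|\mathcal X(Y^n)|\ge\Psi(\beta)$.*

*Proof.* *Windows.* Fix an admissible $y$. For $1\le j\le N(y)$, let $f_j$ be the slot of the $j$-th overflow, which is the first $i$ with $S_i=j$. Let $e_j$ be the last $i$ with $S_i\le j-U$, or 0 if there is none. Admissibility gives $e_j<f_j$. The *window* of the $j$-th overflow is $I_j=[e_j+1:f_j]$.

Suppose that each zero of a word $x$ is assigned to a window containing it, with at most one zero per window. We claim that $x\in\mathcal X(y)$. If $I_j$ meets $[s+1:i]$, then $f_j>s$ and $e_j<i$, so $S_s<j<S_i+U$. Hence $x$ has at most $S_i-S_s+U-1$ zeros in $[s+1:i]$. The recursion in (1) gives

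$$U_{i+1}=U+\min_{0\le s\le i}\ \sum_{t=s+1}^{i}(x_t-my_t)\ge1 .$$

This implies $my_i\le U_i$ and proves the claim. In particular, $x$ may be arbitrary in the overflow slots and 1 elsewhere. Thus $|\mathcal X(y)|\ge2^{N(y)}$, which gives the bound $\omega\ln2$.

*Disjoint choices.* For $j\ge U$, the subword of $y$ on $I_j$ is a crossing. Conversely, suppose that a crossing occupies $[e+1:f]$, and put $j=S_f=S_e+U$. By admissibility, all sums up to time $e$ are less than $j$, and all sums from time $f$ on exceed $j-U$. So $[e+1:f]=I_j$.

Call such a window *good* if $B_{e+1}<m$. By (2), $\max_{s\le e}S_s=j-B_{e+1}$. Hence every window of index at most $j-m$ ends before a good window $I_j$ begins. To a good window assign the slots

$$K_j=I_j\cap\{f_j,\ f_j-m,\ f_j-2m,\dots\}.$$

Since $S_i\equiv i\pmod m$, all these slots are congruent to $j$ modulo $m$. The sets $K_j$ are therefore pairwise disjoint. Placing at most one zero in each gives

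$$|\mathcal X(y)|\ge\prod_{I_j\text{ good}}\big(1+|I_j|/m\big).\tag{9}$$

*Frequencies.* A crossing $v$ can be read from any state $u$. It causes exactly $u$ overflows and ends in state $U$. By (7), the stationary probability of being in state $u$ and then reading $v$ is

$$l(u)\beta^u\cdot r(U)\lambda^{-|v|}.\tag{10}$$

In the two-sided stationary source, each overflow ends exactly one crossing and no other slot ends one. So the numbers (10) sum to $\omega$. After normalization, $u$ and $v$ are independent, and $|v|$ has the law of $\tau$.

Multiplying $lA_\beta=\lambda l$ by the vector $(\beta^u)$ gives

$$(\lambda-\beta)\sum_u l(u)\beta^u=\beta^{1-m}\sum_{u\ge m}l(u)\beta^u .$$

Thus $u\ge m$ has normalized probability $\eta$. Apply the ergodic theorem to (9), first for crossings of bounded length and then letting the bound grow. This gives

$$\liminf_n\frac1n\ln|\mathcal X(Y^n)|\ge\omega(1-\eta)\,E\ln(1+\tau/m).$$

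The function $s\mapsto\ln(1+e^s)$ is convex and increasing, so Jensen's inequality and Lemma 2 complete the proof. ∎

**Theorem 1.** *For the Noiseless THRC-FB with $m\ge2$ and $U\ge m$,*

$$C\ge\min\{\ln\lambda(\beta)-\omega(\beta)\ln\beta,\ \Psi(\beta)\}\qquad(\beta>0),\tag{11}$$

$$C+h^{-1}(C)\ln\beta\le\ln\lambda(\beta)\qquad(\beta\ge1).\tag{12}$$

*Rates below the bound (11) are achievable with zero error. In particular, $\Delta=0$ if $\Psi(1)\ge C_s$, and $\Delta>0$ if $\omega(1)<h^{-1}(C_s)$.*

*Proof.* We use block Markov coding [14]. Let $R$ be below the minimum in (11).

*Codebook generation:* Take a small $\epsilon>0$. By (7), the ergodic theorem and Lemma 3, with probability tending to one the source emits a word $y$ that has probability at most $e^{-n(R+\epsilon)}$ and satisfies $|\mathcal X(y)|\ge e^{nR}$. For large $n$, we can therefore choose distinct such words $y(M)$, one for each of $\lceil e^{nR}\rceil$ messages $M$. For each $M$, choose distinct words $x(M'|M)\in\mathcal X(y(M))$, one for each message $M'$.

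*Encoding:* In block $j\in[1:J]$, the transmitter sends $x(M_j|M_{j-1})$ and the relay sends $y(M_{j-1})$. The messages $M_0$ and $M_J$ are fixed.

*Decoding:* The relay knows $M_{j-1}$ and reads $M_j$ from its received word. The receiver reads $M_{j-1}$ from $y(M_{j-1})$. No error occurs and (1) holds. Letting $n$ and $J$ grow proves (11).

*Converse:* Take a sequence of codes of rate $R>0$ with vanishing error probability. Let $\zeta$ be the expected fraction of zeros in $X^n$. Fano's inequality and conservation of energy give

$$R-o(1)\le\tfrac1nH(X^n)\le h(\zeta),\qquad m\sum_iY_i\le U+\sum_iX_i .\tag{13}$$

Hence $EN(Y^n)\ge ES_n\ge n\zeta-U\ge n(h^{-1}(R)-o(1))$. Fano's inequality also gives $H(Y^n)\ge n(R-o(1))$. By Jensen's inequality,

$$H(Y^n)+EN(Y^n)\ln\beta\le\ln\sum_y\beta^{N(y)}.$$

Together with (5), this proves (12).

The last two statements follow from (11) at $\beta=1$ and from (12) as $\beta\downarrow1$. ∎

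For example, take $m=100$ and $U=199$. Then $\lambda(1)\approx1.04907$ is the largest root of $t^{101}-t^{100}-100t+99$. We find $1/\omega\approx28.6$, $T\approx662$ and $\Psi(1)\approx0.0515$. This exceeds $\ln\lambda(1)\approx0.0479$, so $C=\ln\lambda(1)$.

Our main result is that the two bounds of Theorem 1 give the same threshold, and the same leading term for $\Delta$, when $m$ is large.

**Theorem 2.** *Consider the Noiseless THRC-FB, and let $U_*=(\pi m^2/\ln m)^{2/3}$. For every $\epsilon>0$ there is an $m_0$ such that the following hold for all $m\ge m_0$.*

*(a) If $m\le U\le(1-\epsilon)U_*$, then $C=C_s=\ln\lambda(1)$, where $\lambda(1)$ is the largest real root of $P_U=P_{U-1}$.*

*(b) If $U\ge(1+\epsilon)U_*$, then $C<C_s$.*

*(c) For every $U\ge m$,*

$$\left|\frac{m^2}{\ln m}\,\Delta-\Big(1-(U_*/U)^{3/2}\Big)_+^2\right|\le\epsilon .$$

The proof needs two estimates of the overflow probability. Limits below are taken along an arbitrary sequence of pairs $(m,U)$ with $m\to\infty$. We write

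$$\sigma=(U_*/U)^{3/2},\qquad\text{so that}\qquad\sigma^2=\frac{\pi^2m}{k^3L^2}.$$

**Lemma 4.** *If $k\le\sqrt L$, then $\omega(1)\ge m^{-o(1)}$.*

*Proof.* Evaluate all polynomials at $\lambda=\lambda(1)$. The recursion gives $P_n\le\lambda^n$ for $0\le n\le U$, with equality for $n<m$.

Any word readable from state $u$ is readable from $u+1$, so $r$ is nondecreasing. Thus $P_0\le\dots\le P_{U-1}=P_U$. For $m-1\le n<U$, it follows that

$$P_{n-m+1}=\lambda P_n-P_{n+1}\le(\lambda-1)P_n .$$

By (6), $\lambda^{m-1}(\lambda-1)\le\Lambda^m\ln\Lambda\le Q$, where $Q=e(L+1)$. Iterating the displayed inequality at most $2k$ times gives $P_{U-1}\ge\lambda^{U-1}Q^{-2k}$.

By (3), $\lambda P'_{U-1}=\lambda\sum_{j=0}^{U-2}P_jP_{U-2-j}\le(U-1)\lambda^{U-1}$. So $T\le UQ^{2k}$, and Lemma 2 gives $1/\omega\le1+O(kLQ^{2k})=m^{o(1)}$. ∎

**Lemma 5.** *Suppose that $k\ge\sqrt L$. Fix $a>0$ and let $\beta_a=m^{(1-a)/m}$. Then $m\ln\lambda(\beta_a)=L+O(1)$, and*

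$$\ln\lambda(\beta_a)-\ln\lambda(1)=\frac{\sigma^2L}{m^2}\Big(\frac1a-1+o(1)\Big),\qquad \omega(\beta_a)=(1+o(1))\frac{\sigma^2}{a^2m}.\tag{14}$$

*Proof.* All estimates are uniform in a parameter $\theta\in(0,4/k]$. Put $\bar\theta=(1-1/m)\theta$ and

$$\rho=\Big(\frac{\sin\bar\theta}{\sin(\theta/m)}\Big)^{1/m},\qquad t=t(\theta)=\rho\,\frac{\sin\theta}{\sin\bar\theta}.$$

Then $m\ln t=m\ln\sin\theta-(m-1)\ln\sin\bar\theta-\ln\sin(\theta/m)$. The power series of $\ln(\sin x/x)$ gives

$$t(0+)=\Lambda,\qquad \frac{d}{d\theta}\,m\ln t=-(1-1/m)\theta+O(\theta^3).\tag{15}$$

In particular, $t$ is decreasing and $m\ln t=L+O(1)$.

*Step 1: the polynomials.* By (3), $\sum_nP_n(t)\rho^{-n}w^n=1/g(w)$, where

$$(m-1)g(w)=(m-1)(1-w)-c_1w+c_2w^m .$$

Here $c_1=(m-1)(t/\rho-1)$ and $c_2=(m-1)\rho^{-m}$ are both $1+O(\theta^2)$. Substitution shows that $g(e^{\pm i\theta/m})=0$.

The function $e^v-1-v$ has a double zero at 0. It has no other zero with $\operatorname{Re}v\le0$, because there $|\int_0^1e^{sv}ds|<1$ for $v\ne0$. Its zeros with $0\le\operatorname{Re}v\le1$ satisfy $|1+v|\le e$, so they are finite in number. Fix $\delta\in(0,1)$ such that 0 is its only zero with $\operatorname{Re}v\le\delta$.

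On the disc $|w|\le e^{\delta/m}$, we have $|c_1w|+|c_2w^m|\le4$ for large $m$. So $|g(w)|\ge|1-w|/2$ wherever $(m-1)|1-w|\ge8$. On the rest of the disc, $w=e^{v/m}$ with $|v|\le9$, and $(m-1)g(e^{v/m})\to e^v-1-v$ locally uniformly.

By Hurwitz's theorem, $e^{\pm i\theta/m}$ are the only zeros of $g$ in the disc, and they are simple. The same two estimates show that $|g(w)|\ge c\,(1/m+|1-w|)$ on the boundary circle, for a constant $c>0$.

Move Cauchy's coefficient integral to this circle. The integral over the circle is $O(Le^{-\delta n/m})$. At a zero of $g$ we have $wg'(w)=c_2w^m-1$, so the two poles contribute $2\operatorname{Re}[e^{in\theta/m}/(1-c_2e^{-i\theta})]$.

Write $1-c_2e^{-i\theta}=i\theta\chi(\theta)$. The function $\chi$ extends analytically to $|\theta|<1$, is bounded there uniformly in $m$, and has $\chi(0)=1$. Hence $\phi=-\arg\chi$ satisfies $\phi(0)=0$ and $\phi'=O(1)$ in our range, and

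$$P_n(t)\rho^{-n}=\frac{2}{\theta|\chi|}\sin\Big(\frac{n\theta}{m}+\phi\Big)+O(Le^{-\delta n/m}).\tag{16}$$

*Step 2: the Perron root.* Let $\Theta(\theta)=\pi-(U-1)\theta/m-\phi(\theta)$. Then $\Theta(0)=\pi$ and $\Theta'=-(1+o(1))k$. So $\Theta$ has a unique zero $\theta_0\sim\pi/k$ in our range, and $\theta_0$ does not depend on $a$.

Put $\Gamma=\rho^{m-1}(t-\beta_a)=(a+o(1))L$. By (16), the polynomial $(t-\beta_a)P_{U-1}(t)-P_{U-m}(t)$ in (4) is a positive multiple of

$$G(\theta)=\frac{\Gamma\sin\Theta-\sin(\Theta+\bar\theta)}{\theta}+O(L^2e^{-\delta k}).$$

The error term is $o(1)$ because $k\ge\sqrt L$.

Fix $\epsilon\in(0,1)$, and define $\theta_+<\theta_-<\theta_0$ by $\Theta(\theta_\pm)=(1\pm\epsilon)\pi/(akL)$. Both $\theta_\pm$ are asymptotic to $\pi/k$, and $G(\theta_-)\to-\epsilon$. For $0<\theta\le\theta_+$,

$$G(\theta)\ge(\Gamma-1)\frac{\sin\Theta}{\theta}-1-o(1).$$

Where $\Theta\le\pi/2$, the ratio $\sin\Theta/\theta$ is at least its value at $\theta_+$, so $G\ge\epsilon-o(1)$. Where $\Theta>\pi/2$, we have $\sin\Theta\ge\frac2\pi(\pi-\Theta)\ge k\theta/2$, so again $G>0$.

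Thus (4) has a root between $t(\theta_-)$ and $t(\theta_+)$, and none in $[t(\theta_+),\Lambda)$. Since $\beta_a\le b$ for large $m$, (6) shows that $\lambda(\beta_a)$ lies between $t(\theta_-)$ and $t(\theta_+)$. This proves $m\ln\lambda(\beta_a)=L+O(1)$.

Now $\theta_0-\theta_\pm\sim(1\pm\epsilon)\pi/(ak^2L)$. Using (15) and letting $\epsilon\downarrow0$, we obtain

$$\ln\lambda(\beta_a)-\ln t(\theta_0)\sim\frac{\pi^2}{a\,mk^3L}=\frac{\sigma^2L}{a\,m^2}.\tag{17}$$

Subtracting the case $a=1$ gives the first part of (14).

*Step 3: the derivative.* The left side of (17), multiplied by $m^2/(\sigma^2L)$, is a differentiable convex function of $a$. It converges pointwise to $1/a$ on $(0,\infty)$. By convexity its derivative, which is $-m\omega(\beta_a)/\sigma^2$, converges to $-1/a^2$. ∎

*Proof of Theorem 2.* Suppose first that $k\ge\sqrt L$, and take $\beta=\beta_a$ with $a>0$ fixed. Lemma 5 gives $\lambda/\beta-1\sim aL/m$, $\eta=O(Lm^{-a})$ and $\omega\to0$. Lemma 2 then gives $T/m\ge(1-o(1))/(aL\omega)$. Since $e^{-\gamma}>1/2$,

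$$\Psi(\beta_a)\ge(1-o(1))\,\omega\ln\Big(1+\frac1{2aL\omega}\Big).$$

The function $\omega\ln(1+c/\omega)$ increases with $\omega$ for every $c>0$. With (6), we conclude that

$$\liminf m\,\omega(\beta_a)>1\quad\Longrightarrow\quad\Psi(\beta_a)>\frac{L+1}{m}>C_s\ \text{ for large }m.\tag{18}$$

For (a), consider any sequence with $U\le(1-\epsilon)U_*$. Where $k\le\sqrt L$, Lemma 4 gives $\Psi(1)\ge\omega(1)\ln2>C_s$ for large $m$. Where $k\ge\sqrt L$, (14) gives $m\omega(1)\sim\sigma^2\ge(1-\epsilon)^{-3}$, so (18) applies with $a=1$. In both cases Theorem 1 gives $\Delta=0$.

For (c), by passing to subsequences it suffices to show that $m^2\Delta/L\to(1-s)_+^2$ whenever $\sigma\to s\in[0,\infty]$. The case $s>1$ follows from (a), so let $s\le1$. Then $k\ge\sqrt L$ for large $m$, and $C_s\sim L/m$ by Lemma 5. Lemma 1 gives

$$\limsup m^2\Delta/L\le1,\qquad C\sim L/m,\qquad h^{-1}(C)\sim1/m .\tag{19}$$

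For $0<a\le1$, apply (12) with $\beta=\beta_a$ and use (14):

$$\liminf\frac{m^2\Delta}{L}\ge(1-a)-s^2\Big(\frac1a-1\Big).$$

Taking $a=s$, or $a\downarrow0$ if $s=0$, gives the lower bound $(1-s)^2$.

If $s=0$, the matching upper bound is in (19). If $s>0$, take $0<a<s$. Then $m\omega(\beta_a)\to s^2/a^2>1$, so $\Psi(\beta_a)>C_s\ge C$ by (18). The minimum in (11) is therefore its first term, and (14) gives

$$\limsup\frac{m^2\Delta}{L}\le\frac{s^2(1-a)}{a^2}-s^2\Big(\frac1a-1\Big)=\frac{s^2(1-a)^2}{a^2}.$$

Letting $a\uparrow s$ proves (c). Part (b) follows from (c), applied with a smaller $\epsilon$. ∎

We now compare with the earlier scheme. Consider stationary processes that obey (1) and in which the law of $(X_i,Y_i)$ given the past depends only on $U_i$. Let $R_0$ be the maximum of $\min\{H(Y_i|U_i),\,H(X_i|Y_i,U_i)\}$ over these processes. It exists because their one-slot laws form a compact set. The rate of [1, Theorem 1] is at most $R_0$.

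**Theorem 3.** *For the Noiseless THRC-FB, if $\omega(1)\ln2<C_s$, then $R_0<C_s$. Consequently, for every $\epsilon>0$ and all large $m$, we have $R_0<C$ whenever $2m^{4/3}/\ln m\le U\le(1-\epsilon)U_*$.*

*Proof.* Suppose that $R_0\ge C_s$, and take a two-sided process attaining $R_0$. Put

$$B_i=U+\inf_{s\le i}\sum_{t=s}^{i-1}(1-mY_t).$$

Then $B_i\ge U_i$, and $B$ is a stationary path in the state diagram of the separate system.

Let $q(y|u)$ be the transition law of the source (7) with $\beta=1$. By (7) and stationarity, $E[-\ln q(Y_i|B_i)]=C_s$. Hence

$$0\ge C_s-H(Y_i|U_i)=E\,D\big(p_{Y_i|U_i}(\cdot|U_i)\,\|\,q(\cdot|B_i)\big).$$

So the law of $Y_i$ given the whole past is $q(\cdot|B_i)$.

The difference $B_i-U_i$ can decrease only at an overflow. From every state, the source has positive probability of reaching $B=m$ without an overflow and then sending 1. If $U_i<B_i$, this would violate (1). Therefore $U_i=B_i$ almost surely, which forces $X_i=1$ outside the overflow slots. Thus $H(X_i|Y_i,U_i)\le\omega(1)\ln2<C_s$, a contradiction.

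If $U\ge2m^{4/3}/L$, then $\sigma^2\le\pi^2L/8$. Since $\pi^2\ln2<8$, Lemma 5 gives $\omega(1)\ln2<C_s$ for large $m$. Theorem 2(a) completes the proof. ∎

## IV. Noisy THRC-FB

**Theorem 4.** *Fix a second hop with $W_0\ne W_1$ and all transition probabilities positive, and let $d=D(W_1\|W_0)$. As $m\to\infty$, uniformly in $U\ge2m-1$,*

$$\Delta=(1+o(1))\,\frac{d^2}{m^2\ln m}.$$

*For $U=m$ and every $m\ge2$, we have $\Delta=0$.*

*Proof.* Let $I(p)$ be the mutual information of the second hop with a Bernoulli($p$) input, and let $\kappa=\sum_z(W_1(z)-W_0(z))^2/W_0(z)$. Then

$$I(p)=pd-D\big((1-p)W_0+pW_1\,\|\,W_0\big)=pd-\tfrac12\kappa p^2+O(p^3),$$

and $I'(p)=d+O(p)$. In particular, $I$ increases near 0.

*Upper bounds:* By Fano's inequality and concavity, a reliable code has rate at most $I(p)+o(1)$, where $p$ is the expected fraction of ones sent by the relay. In the separate system, $mp\le1+U/n$. In the THRC-FB, (13) still holds and gives $mp\le1-h^{-1}(R)+o(1)$. Hence, for large $m$,

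$$C_s\le I(1/m),\qquad C\le I\big((1-h^{-1}(C))/m\big).\tag{20}$$

*The separate system:* Use frames of $m$ slots, each containing a single 1 in a uniformly chosen position. Then $|S_i|\le m-1$, so all these words are admissible when $U\ge2m-1$. We estimate their rate as in the analysis of pulse-position modulation by Bloch and Guha [15].

The mutual information per frame is $d-E[(1+V)\ln(1+V)]$, where

$$V=\frac1m\sum_{i=1}^m\Big(\frac{W_1(Z_i)}{W_0(Z_i)}-1\Big)$$

and the $Z_i$ are independent with law $W_0$. For $v>-1$, the inequality $\ln(1+v)\le v-v^2/2+v^3/3$ gives

$$(1+v)\ln(1+v)\le v+\frac{v^2}2-\frac{v^3}6+\frac{v^4}3 .$$

We have $EV=0$ and $EV^2=\kappa/m$, while $EV^3$ and $EV^4$ are $O(m^{-2})$. The channel coding theorem, applied to frames, now gives

$$C_s\ge\frac dm-\frac{\kappa}{2m^2}-O(m^{-3})=I(1/m)-O(m^{-3}).\tag{21}$$

*The price:* By (20) and (21), $C_s\sim d/m$. Lemma 1 gives $\Delta\le(1+o(1))d^2/(m^2L)$. Therefore $C\sim d/m$ and $h^{-1}(C)\sim d/(mL)$. Using (20) and (21) again,

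$$\Delta\ge I\Big(\frac1m\Big)-I\Big(\frac{1-h^{-1}(C)}m\Big)-O(m^{-3})=(1+o(1))\frac{d^2}{m^2L}.$$

None of these error terms depends on $U$.

*The case $U=m$:* A word is admissible exactly when its ones are at least $m$ slots apart. Let the relay send 1 whenever its battery is full. The transmitter produces any spacing $j\ge m$ by sending $0^{j-m}1^m$, starting in the slot of the relay's previous 1. After a fixed prefix, it can thus make the relay send any admissible word. Hence $C=C_s$. ∎

## V. Discussions and Conclusions

We compared joint and separate transfer of energy and information to a relay with a finite battery. For a noiseless second hop and large $m$, joint transfer costs nothing up to a battery size of $(1+o(1))(\pi m^2/\ln m)^{2/3}$. Near this size, the optimal source of the separate system overflows at rate about $\pi^2m^3/(U^3\ln^2m)$. Each withheld unit carries about $\ln m$ nats, and the message needs about $(\ln m)/m$ nats per slot. The threshold is therefore where the overflow rate falls to $1/m$. Beyond it, the relative loss rises to about $1/m$, its value under an average energy constraint.

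**Fixed $m$:** Theorem 1 gives one sufficient and one necessary condition for $\Delta=0$, and they can leave some battery sizes undecided. We have not shown that the sizes with $\Delta=0$ form an interval. Above the threshold, Theorem 2 determines the capacity only to within $o((\ln m)/m^2)$.

**Noisy hops:** Theorem 4 leaves open the sizes $m<U<2m-1$, and its asymptotic formula does not cover second hops with a zero transition probability. Our schemes also need a noiseless first hop, and we do not know whether joint transfer can be free without one.
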